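# Stein Self-Repulsion Without Noise: A Finite Window Collapses, the Whole Past Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampler of Ye, Ren and Liu (2020) adds a Stein force from $M$ past samples to Langevin dynamics. We ask whether this force can do the sampling by itself. With a finite window it cannot: for a standard Gaussian target in any dimension, the noise-free chain collapses onto subspaces whose dimension is at most linear in the length of the window. With the whole past it can. We construct a single trajectory, driven only by the Stein force of its own history and by a Gaussian field drawn once at time zero, whose time averages converge almost surely to any smooth positive target with an integrable score. For a dense class of integrands the error is $O(1/T)$ at time $T$, and $O(N^{-2/3})$ after $N$ gradient evaluations. With a multiscale kernel and a dissipative target in dimension $d\ge3$, the Wasserstein error is $O(T^{-1/(d-1)})$, an order that no curve of the same length can improve.

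## 1 Introduction

Methods for sampling from a density known up to a constant usually rely on one of two resources. Markov chain Monte Carlo moves one point and injects fresh randomness at every step. Stein variational gradient descent (SVGD; Liu and Wang, 2016) is deterministic, but it moves many particles and needs their mutual repulsion to spread them over the target.

The theory of SVGD has advanced quickly. There are now polynomial finite-particle rates (Banerjee et al., 2025) and guarantees that hold uniformly in time (Balasubramanian et al., 2026; Teolis and de Hoop, 2026). These results recover the target only as the number of particles grows. With few particles, SVGD underestimates the variance in high dimension (Ba et al., 2022).

Ye, Ren and Liu (2020) asked for a *single-chain SVGD*, in which time replaces the number of particles. Their sampler repels a Langevin chain from $M$ of its earlier states. They prove convergence for strongly log-concave targets and weak repulsion, as $M\to\infty$ and the step size vanishes. In that analysis the Langevin part produces the convergence, and the Stein force is a perturbation that does not spoil it. Later history-dependent samplers also keep the randomness. On $\mathbb R^d$ they reduce the constant in the Monte Carlo rate $T^{-1/2}$ (Hu et al., 2026), and on finite state spaces they reach the rate $\sqrt{\log T}/T$ (Ding and Anantharam, 2026).

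In this work we study how far the idea can be taken when the noise is removed. We first prove a lower bound: every fixed choice of window and strength fails on a standard Gaussian of high enough dimension. Its squared Wasserstein error is then no better than that of a point mass at the mode, up to a dimension-free additive constant.

We then show that two changes give a correct sampler. We never discard a past sample, and we start the memory from a Gaussian field. The resulting dynamics has one particle, no Langevin term and no asymptotic bias, and it needs no convexity. With a suitable kernel it approximates the target as well as any curve of its length, up to a constant factor. To our knowledge, it is the first noise-free form of SVGD that is proved consistent with a single particle.

## 2 Background: SVGD & Self-Repulsive Langevin Dynamics

**Stein Variational Gradient.** Let $\rho^*\propto e^{-V}$ be a probability density on $\mathbb R^d$, and let $K$ be a smooth positive semidefinite kernel. A sample at $y$ exerts the force
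$$\xi_y(x)=-K(y,x)\nabla V(y)+\nabla_yK(y,x).$$
The SVGD velocity of a measure $\mu$ is $g(x;\mu)=\int\xi_y(x)\,\mu(dy)$. The usual kernel is the RBF kernel $K(x,y)=\exp(-|x-y|^2/\sigma)$.

Let $\mathcal H$ be the Hilbert space of vector fields whose components lie in the reproducing kernel Hilbert space of $K$. The force represents the Stein operator:
$$\langle u,\xi_y\rangle_{\mathcal H}=\mathcal Au(y):=\operatorname{div}u(y)-\nabla V(y)\cdot u(y),\qquad u\in\mathcal H.\tag{1}$$
For the RBF kernel and $\nabla V\in L^1(\rho^*)$, Stein's identity says that $\mathcal Au$ has mean zero under $\rho^*$.

**Self-Repulsive Langevin Dynamics.** Fix a step size $\eta$, an integer thinning factor $c_\eta=c/\eta$ and a strength $\alpha\ge0$. With independent standard Gaussian vectors $e_k$, the update of Ye, Ren and Liu is
$$\theta_{k+1}=\theta_k-\eta\nabla V(\theta_k)+\sqrt{2\eta}\,e_k+\frac{\eta\alpha}{M}\sum_{j=1}^M\xi_{\theta_{k-jc_\eta}}(\theta_k).$$
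Its window covers $n=Mc_\eta$ iterations, or $Mc$ units of time.

## 3 Noise-Free Stein Self-Repulsive Dynamics

Deleting the noise gives the **finite-window dynamics**
$$\theta_{k+1}=\theta_k-\eta\beta\nabla V(\theta_k)+\frac{\eta\alpha}{M}\sum_{j=1}^M\xi_{\theta_{k-jc_\eta}}(\theta_k),\qquad k\ge n.\tag{2}$$
Here $\beta\in[0,1]$, so the gradient term may be kept or dropped. The history $\theta_0,\dots,\theta_n$ is arbitrary and may come from a Langevin burn-in.

For our construction, let $\gamma$ be the law of a centered Gaussian vector field whose $d$ components are independent with covariance $K$. Draw $h_0\sim\gamma$, and independently draw $\theta_0$ from a density $\rho_0$. The **full-memory dynamics** is
$$\dot\theta_t=h_t(\theta_t),\qquad h_t=h_0+\int_0^t\xi_{\theta_s}\,ds.\tag{3}$$
In terms of the occupation measure $\mu_t=t^{-1}\int_0^t\delta_{\theta_s}ds$, it reads
$$\dot\theta_t=h_0(\theta_t)+t\,g(\theta_t;\mu_t).$$
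Thus the window reaches back to time zero, and the strength equals the length of the window. Multiplying the Stein term by $\alpha$ and $h_0$ by $\sqrt\alpha$ would only rescale time.

The field $h_t$ acts as a momentum. We show that (3) preserves $\rho^*\otimes\gamma$, so $h_t$ does not grow in distribution. Hence $g(\cdot\,;\mu_t)=(h_t-h_0)/t$ tends to zero, and the occupation measure approaches a fixed point of SVGD.

**Practical Algorithm.** We discretize (3) by
$$\begin{aligned}
b_k&=h_k+\tfrac\eta2\xi_{\theta_k},\\
\theta_{k+1}&=\theta_k+\eta\,b_k\big(\theta_k+\tfrac\eta2b_k(\theta_k)\big),\\
h_{k+1}&=b_k+\tfrac\eta2\xi_{\theta_{k+1}},
\end{aligned}\tag{4}$$
and output $\hat\mu_N=\frac1{2N}\sum_{k<N}(\delta_{\theta_k}+\delta_{\theta_{k+1}})$. This takes $N+1$ evaluations of $\nabla V$. The field $h_0$ is needed at only $2N$ points, where it can be generated exactly by successive Gaussian conditioning.

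**Remark.** The idea that an unnormalized memory has a Gaussian stationary law comes from self-repelling Brownian polymers (Tarrès et al., 2012; Horváth et al., 2012). The closest work is that of Benaïm and Gauthier (2017), on gradient repulsion with a finite-rank kernel and a uniform target on a compact manifold. Benaïm et al. (2015) allow infinite rank on the circle, and Lörler (2025) obtains rates. The product measure of Benaïm and Gauthier stays invariant without noise. However, their convergence proof needs noise, and their noise-free example has infinitely many ergodic measures.

**Remark.** For a finite-rank kernel, (3) is a thermostat of the type introduced by Kusnezov et al. (1990). It is classical that each thermostat variable fixes one time average (Hoover and Holian, 1996), and the same telescoping underlies herding (Chen et al., 2010). The usual obstacle is ergodicity. Neklyudov et al. (2021), for instance, prove it for their deterministic sampler in special cases such as $d=2$, and ask when the rate $1/T$ holds. We avoid this obstacle, because for the RBF kernel the fixed averages already determine the target. A particle coupled to an infinite Gaussian heat bath can be ergodic (Jakšić and Pillet, 1998), but such a bath evolves by itself and acts as a noise. Our field changes only through the Stein term.

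**An Illustrative Example.** For $K\equiv1$ the field is a constant vector $p$, and (3) becomes $\dot\theta=p$, $\dot p=-\nabla V(\theta)$. This is Hamiltonian dynamics, which is confined to one energy level. Next take $d=1$, $V=\theta^2/2$ and $K(x,y)=1+\lambda xy$. Writing $h(x)=p+qx$, we obtain
$$\dot\theta=p+q\theta,\qquad\dot p=-\theta,\qquad\dot q=\lambda(1-\theta^2).$$
Up to relabeling, this is the Nosé–Hoover oscillator, which is not ergodic for small $\lambda$ (Legoll et al., 2007). It does get the first two moments of $\theta$ right. Richer kernels fix more averages, and the RBF kernel fixes all of them.

## 4 Theoretical Analysis of the Noise-Free Dynamics

We begin with the lower bound for (2). The analysis of (3) then has three steps:

1. We prove that the solution exists for all time and preserves $\Pi=\rho^*\otimes\gamma$.
2. We bound the integration error of the functions $\mathcal Au$, and deduce convergence for all integrands.
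3. We transfer the bound to algorithm (4).

**Notations.** We write $\mu(f)=\int f\,d\mu$, and $\|\cdot\|_1$ for the norm of $L^1(\rho^*)$. The Wasserstein distances are $\mathbb W_1$ and $\mathbb W_2$, and $\mathbb D_{\rm KL}$ is the KL divergence.

### 4.1 Assumptions

**Assumption 4.1 (Regularity).** $V$ is $C^3$, $K$ is $C^\infty$, and $\int K(x,x)^{1/2}\rho^*(dx)<\infty$.

**Assumption 4.2 (RBF Kernel and Integrable Score).** $K$ is an RBF kernel, and $\nabla V\in L^1(\rho^*)$.

**Assumption 4.3 (Moments).** The first three derivatives of $V$ grow at most polynomially, and $\rho^*$ has moments of all orders.

**Remark.** These assumptions allow multimodal targets, and the first two allow heavy tails. Upper bounds stated below for $\rho_0=\rho^*$ hold, multiplied by $A$, whenever $\rho_0\le A\rho^*$. This covers a uniform start on any ball.

### 4.2 Main Theorems

The proofs are in Appendix A.

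**Theorem 4.1 (Dimension Collapse).** *Let $\rho^*=\mathcal N(0,I_d)$, and let $K$ be the RBF kernel. Put*
$$\Lambda=1+\alpha+2\alpha/\sigma,\qquad D=2+26\Lambda Mc,$$
*and suppose $\eta\Lambda\le1/2$. For every solution of (2) and all sufficiently large $N$, there is a linear subspace $E_N$ with*
$$\dim E_N\le4D,\qquad\max_{N/2\le k<N}\operatorname{dist}(\theta_k,E_N)\le e^{-N/(8n)}.$$
*Moreover,*
$$\liminf_{N\to\infty}\ \mathbb W_2^2\Big[\frac1N\sum_{k<N}\delta_{\theta_k},\ \rho^*\Big]\ge d-6(D+1).$$

For comparison, $\mathbb W_2^2[\delta_0,\rho^*]=d$. The number $D$ depends on neither $d$ nor $\eta$. For small $\eta$ the initial history can span all of $\mathbb R^d$, so the collapse is produced by the dynamics. The proof also covers any adaptive bandwidth that stays above $\sigma$.

We now turn to the full-memory dynamics.

**Theorem 4.2 (Stationary Distribution).** *Under Assumption 4.1, equation (3) almost surely has a unique solution for all $t\ge0$. If $\rho_0=\rho^*$, then $(\theta_t,h_t)\sim\Pi$ for every $t$.*

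In particular, the stationary particle has a constant mean speed, so $T$ is proportional to the expected length of its path.

**Theorem 4.3 (Integration Error).** *Under Assumption 4.1, for all $u\in\mathcal H$ and $T>0$,*
$$\mathbb E\,|\mu_T(\mathcal Au)|^2\le\frac{16\big(1+\mathbb D_{\rm KL}[\rho_0\|\rho^*]\big)\|u\|_{\mathcal H}^2}{T^2}.$$
*If $\rho_0=\rho^*$, then every $f\in L^1(\rho^*)$ satisfies*
$$\mathbb E\,|\mu_T(f)-\rho^*(f)|\le\mathcal E_T(f):=\inf_{u\in\mathcal H}\Big\{\|f-\rho^*(f)-\mathcal Au\|_1+\frac{2\|u\|_{\mathcal H}}T\Big\}.\tag{5}$$

The order $1/T$ cannot be improved for a stationary path. Indeed, let $f$ be continuous and non-constant, and put $I_T=T(\mu_T(f)-\rho^*(f))$. Stationarity gives $\mathbb E|I_s|\le\mathbb E|I_T|+\mathbb E|I_{T+s}|$, and the left side is positive for small $s$.

For the RBF kernel, $\mathcal A\mathcal H$ is dense among the mean-zero functions of $L^1(\rho^*)$. This leads to our main convergence result.

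**Theorem 4.4 (Convergence to the Target).** *Under Assumptions 4.1 and 4.2, for every initial density $\rho_0$ and every $f\in L^1(\rho^*)$,*
$$\frac1T\int_0^Tf(\theta_t)\,dt\longrightarrow\rho^*(f)\qquad\text{almost surely}.$$
*In particular, $\mu_T$ converges weakly to $\rho^*$ almost surely.*

**Theorem 4.5 (Time Discretization).** *Under Assumptions 4.1–4.3, run (4) with $\rho_0=\rho^*$ and $\eta\le1$. There is an event $\Omega$ of probability at least $1-CN\eta^3$, with $C=C(V,d,\sigma)$, such that*
$$\mathbb E\big[\mathbf 1_\Omega\,|\hat\mu_N(f)-\rho^*(f)|\big]\le2\,\mathcal E_{N\eta}(f)\qquad\text{for all }f\in L^1(\rho^*).$$
*Consequently, $\hat\mu_N(f)\to\rho^*(f)$ in probability if $N\eta\to\infty$ and $N\eta^3\to0$. For $f=\mathcal Au$, $\delta\in(0,1)$ and $\eta=(\delta/N)^{1/3}$, the error is at most $4\delta^{-4/3}\|u\|_{\mathcal H}N^{-2/3}$ with probability at least $1-(C+1)\delta$.*

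**Remark.** Neither of our two changes suffices alone. Take the standard Gaussian target and the RBF kernel.

- If $h_0=0$, the solution of (3) stays in the span of $\theta_0$, because $\xi_y(x)\in\operatorname{span}\{x,y\}$.
- Suppose that $h_0\sim\gamma$ is kept, but the integral in (3) is cut to a window of fixed length. While the history lies in the unit ball, the Stein force there is bounded by a constant $B$. Since $\mathcal H$ is dense in the continuous fields on the closed ball, $h_0(x)\cdot x<-B$ on the whole unit sphere with positive probability. On that event, a particle started inside never leaves.

## 5 Extension to Multiscale Kernels

Theorem 4.3 treats one integrand at a time. A mixture of RBF kernels controls all Lipschitz integrands at once. Let $p_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/(4s)}$, and define
$$\Gamma_\varepsilon=\int_0^\infty e^{-s}p_{s+\varepsilon^2}\,ds,\qquad w(x)=(1+|x|^2)^{d+1},\qquad K_\varepsilon(x,y)=w(x)w(y)\frac{\Gamma_\varepsilon(x-y)}{\Gamma_\varepsilon(0)}.$$
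This kernel does not depend on the target.

**Assumption 5.1 (Dissipativity).** $V$ is $C^3$ with bounded Hessian, and there are $a_1,a_2>0$ such that for all $x,y$,
$$(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge a_1|x-y|^2-a_2.$$

This includes finite Gaussian mixtures with a common covariance. It implies that $\rho^*$ is bounded and has Gaussian tails, so Assumption 4.1 holds for $K_\varepsilon$.

**Theorem 5.1 (Optimal Wasserstein Rate).** *Let $d\ge2$ and let Assumption 5.1 hold. There is $C=C(V,d)$ with the following properties.*

*(a) Let $T\ge2$, and run (3) with $\rho_0=\rho^*$ and $K=K_\varepsilon$, where $\varepsilon=T^{-1/(d-1)}$. The path up to time $T$ has expected length at most $CT$, and*
$$\mathbb E\,\mathbb W_1[\mu_T,\rho^*]\le\begin{cases}C\,T^{-1/(d-1)},&d\ge3,\\ C\,T^{-1}\log T,&d=2.\end{cases}$$

*(b) Every random probability measure $\mu$ supported on a curve of expected length $\ell$ satisfies*
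$$\mathbb E\,\mathbb W_1[\mu,\rho^*]\ge C^{-1}(1+\ell)^{-1/(d-1)}.$$

Part (b) is a classical covering bound (see Buttazzo et al., 2002; Ehler et al., 2021). It applies even to curves designed with full knowledge of $\rho^*$. Part (a) attains it for $d\ge3$ with a curve that sees only the score along its own path. The kernel is tuned to the horizon, and the cost is measured by length and not by gradient evaluations.

## 6 Conclusion

Without noise, Stein repulsion from a window of length $Mc$ sustains only $O(1+\Lambda Mc)$ directions of a standard Gaussian. With the whole past and a Gaussian initial field, it is a consistent sampler, and it can reach the best rate available to a curve.

Our convergence results concern time averages. We do not prove that the law of $\theta_t$ converges from a non-stationary start, and $\|u\|_{\mathcal H}$ can be large for integrands that separate distant modes. We also leave open whether the logarithm for $d=2$ and the exponent $2/3$ can be improved.

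## Appendix A: Detailed Analysis

### A.1 Additional Notation and Standard Facts

Since $K$ is smooth, $\mathcal H$ embeds continuously in $\mathcal F=C^\infty(\mathbb R^d;\mathbb R^d)$. The law $\gamma$ is a Gaussian measure on $\mathcal F$ with Cameron–Martin space $\mathcal H$. Put $\kappa(y)=\|\xi_y\|_{\mathcal H}^2=\mathcal A\xi_y(y)$. The covariance of $\mathcal Ah(y)$ with $h(x)$ under $\gamma$ is $\xi_y(x)$. The Cameron–Martin formula (Bogachev, 1998, §2.4) therefore gives, for Borel $F\ge0$ and $s\in\mathbb R$,
$$\int F(h+s\xi_y)\,e^{-s\mathcal Ah(y)-s^2\kappa(y)/2}\,\gamma(dh)=\int F\,d\gamma.\tag{6}$$

A typical $h$ need not lie in $\mathcal H$, but it can be paired with a fixed $u\in\mathcal H$. Choose finite sums $u_m=\sum_iK(x_{mi},\cdot)a_{mi}$ with $\|u-u_m\|_{\mathcal H}\le2^{-m}$, and set
$$\langle h,u\rangle=\lim_m\sum_ia_{mi}\cdot h(x_{mi}).$$
The limit exists $\gamma$-almost surely and has law $\mathcal N(0,\|u\|_{\mathcal H}^2)$. Whenever it exists, $\langle h+v,u\rangle=\langle h,u\rangle+\langle v,u\rangle_{\mathcal H}$ for all $v\in\mathcal H$. By (1), solutions of (3) thus satisfy
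$$T\mu_T(\mathcal Au)=\langle h_T,u\rangle-\langle h_0,u\rangle.\tag{7}$$

Write $z=(\theta,h)$. For fixed $h_0$, (3) is an ordinary differential equation for $(\theta,h-h_0)\in\mathbb R^d\times\mathcal H$, and its right side is Lipschitz on bounded sets. It has a unique maximal solution $z_t$ on an interval $[0,\zeta)$, which depends continuously on the initial condition. If $\theta_t$ stays bounded over a finite time interval, then so does $\|h_t-h_0\|_{\mathcal H}$. Hence $\zeta<\infty$ forces $\theta_t$ to be unbounded.

Let $\Psi$ denote one step of (4). Let $L(z)$ be $1$ plus the sum of the suprema, over the ball $B(\theta,1)$, of the norms of:

- the derivatives of $h$ and $\xi_\theta$ of orders $0$ to $3$;
- the derivatives of $V$ of orders $1$ to $3$;
- the gradient $\nabla\kappa$.

Finally, let $Q_i=i+[0,1)^d$ for $i\in\mathbb Z^d$. Constants $C$ may change from line to line.

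### A.2 Technical Lemmas

**Lemma A.1 (Determinant Bound).** *In the setting of Theorem 4.1, there is $C_0<\infty$, independent of $N$, such that for all $N\ge n$,*
$$\det\Big(I+\sum_{k<N}e^{k/n}\theta_k\theta_k^\top\Big)\le C_0\,e^{DN/n}.$$

Attractors of delay equations have long been known to be finite-dimensional (Mallet-Paret, 1976). Here we need linear subspaces and a bound free of $d$. The rank-one determinant step in the proof is familiar from linear bandits (Abbasi-Yadkori et al., 2011).

**Lemma A.2 (Approximate Invariance).** *Let Assumption 4.1 hold and let $\eta\le1$. There are $C,p$, depending only on $d$, such that the weights*
$$\chi=(1-C\eta^3L^p)_+,\qquad\chi_k=\prod_{i<k}\chi\circ\Psi^i$$
*satisfy $\int\chi_k\,(F\circ\Psi^k)\,d\Pi\le\int F\,d\Pi$ for all $k\ge0$ and all Borel $F\ge0$.*

**Lemma A.3 (Density).** *Under Assumptions 4.1 and 4.2, every $f\in L^1(\rho^*)$ with $\rho^*(f)=0$ lies in the $L^1(\rho^*)$ closure of $\mathcal A\mathcal H$. Hence $\mathcal E_T(f)\to0$ for every $f\in L^1(\rho^*)$.*

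**Lemma A.4 (Smoothed Stein Equation).** *Let Assumption 5.1 hold, let $\varepsilon\le1$, and build $\xi$ from $K_\varepsilon$. For every smooth $1$-Lipschitz $f$ with $\rho^*(f)=0$, there is a vector field $\psi$ with $\|\psi\|_{L^2(Q_i)}\le C(1+|i|)^{-2d}$ for all $i$, and*
$$\Big|f(y)-\Gamma_\varepsilon(0)\int\frac{\xi_y(x)\cdot\psi(x)}{w(x)}\,dx\Big|\le C\varepsilon(1+|y|)\qquad\text{for all }y.$$
*The constant $C$ depends only on $V$ and $d$.*

### A.3 Proof of Main Theorems

#### A.3.1 Proof of Theorem 4.1

**The subspace.** Let $G=\sum_{N/2\le k<N}\theta_k\theta_k^\top$. Let $E_N$ be spanned by the eigenvectors of $G$ with eigenvalue above $e^{-N/(4n)}$, and put $m=\dim E_N$. By Lemma A.1,
$$e^{mN/(4n)}\le\det\big(I+e^{N/(2n)}G\big)\le C_0e^{DN/n}.$$
Thus $m\le4D+o(1)$. Since $m$ is an integer, $m\le4D$ for large $N$. For a unit vector $v\perp E_N$ and $N/2\le k<N$, we have $(v\cdot\theta_k)^2\le v^\top Gv\le e^{-N/(4n)}$. This proves the distance bound.

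**The Wasserstein bound.** Fix $J$, and put $N_0=N$ and $N_j=\lceil N_{j-1}/2\rceil$. Take any coupling of $Z\sim\mathcal N(0,I_d)$ with an index $\iota$ that is uniform on $\{0,\dots,N-1\}$. For $1\le j\le J$, the event $A_j=\{N_j\le\iota<N_{j-1}\}$ has probability $q_j\to2^{-j}$.

Let $Z_j$ be the projection of $Z$ onto $E_{N_{j-1}}$. On $A_j$ the point $\theta_\iota$ is within $o(1)$ of this subspace, so
$$|Z-\theta_\iota|^2\ge|Z|^2-|Z_j|^2-o(1)\,|Z|.$$
The dimension bound gives $\mathbb Ee^{|Z_j|^2/4}\le2^{2D}$. Jensen's inequality, conditionally on $A_j$, yields
$$\mathbb E\big[|Z_j|^2\mathbf 1_{A_j}\big]\le4q_j\log(2^{2D}/q_j).$$
As $N\to\infty$, the sum of the right sides tends to at most
$$4\log2\sum_{j\ge1}2^{-j}(2D+j)=8(D+1)\log2\le6(D+1).$$
The complement of $\bigcup_{j\le J}A_j$ has probability $2^{-J}+o(1)$. By Cauchy–Schwarz, it contributes at most $(d+1)2^{-J/2}+o(1)$ to $\mathbb E|Z|^2=d$.

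These estimates are uniform over couplings. The lower limit of $\mathbb W_2^2$ is therefore at least $d-6(D+1)-(d+1)2^{-J/2}$. Let $J\to\infty$. ∎

#### A.3.2 Proof of Theorem 4.2

Fix $T$, put $\eta=T/N$, and take an initial condition $z$ with $\zeta(z)>T$. Uniformly on bounded sets of $(\theta,h-h_0)$, and in the norm of $\mathbb R^d\times\mathcal H$,
$$\Psi(\theta,h)=(\theta,h)+\eta\,(h(\theta),\xi_\theta)+O(\eta^2).$$
The discrete Grönwall inequality gives $\max_{k\le N}\|\Psi^kz-z_{k\eta}\|=O(\eta)$ as $N\to\infty$. Hence $L(\Psi^kz)$ is bounded uniformly in $k\le N$ and in large $N$. Since $N\eta^3\to0$, it follows that $\chi_N(z)\to1$.

For bounded continuous $F\ge0$, Lemma A.2 and Fatou's lemma now give
$$\int_{\{\zeta>T\}}F(z_T)\,\Pi(dz)\le\int F\,d\Pi.\tag{8}$$
Both sides define finite Borel measures on a metric space, so (8) extends to all Borel $F\ge0$.

Apply (8) at each time $t\le T$ with $F(z)=|h(\theta)|$. This gives
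$$\mathbb E_\Pi\int_0^{T\wedge\zeta}|\dot\theta_t|\,dt\le T\sqrt d\int K(x,x)^{1/2}\rho^*(dx)<\infty.\tag{9}$$
The path therefore has finite length on $[0,T\wedge\zeta)$, which forces $\zeta>T$ for $\Pi$-almost every $z$. Both measures in (8) then have mass one, so they are equal. Finally, $\rho_0\otimes\gamma\ll\Pi$, so global existence holds for every initial density. ∎

#### A.3.3 Proof of Theorem 4.3

Assume $u\ne0$. Put $Z_t=\langle h_t,u\rangle/\|u\|_{\mathcal H}$ and $Y=(Z_T-Z_0)/2$. Under $\Pi$, both $Z_0$ and $Z_T$ are standard normal by Theorem 4.2. Convexity of $y\mapsto e^{y^2/4}$ gives $\mathbb E_\Pi e^{Y^2/4}\le\sqrt2$. The variational inequality for relative entropy then gives
$$\mathbb E_{\rho_0\otimes\gamma}Y^2\le4\big(\mathbb D_{\rm KL}[\rho_0\|\rho^*]+\log\sqrt2\big).$$
By (7), $\mu_T(\mathcal Au)=2\|u\|_{\mathcal H}Y/T$, and the first claim follows.

Now let $\rho_0=\rho^*$ and $r=f-\rho^*(f)-\mathcal Au$. By (7),
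$$|\mu_T(f)-\rho^*(f)|\le\mu_T(|r|)+\frac{|\langle h_T,u\rangle|+|\langle h_0,u\rangle|}{T}.\tag{10}$$
Taking expectations and using stationarity proves (5). ∎

#### A.3.4 Proof of Theorem 4.4

By Theorem 4.2, equation (3) defines a measurable semiflow that preserves $\Pi$. Birkhoff's theorem, which does not require ergodicity, shows that $\mu_T(f)$ has a limit $\Pi$-almost surely. By (5) and Lemma A.3, $\mu_T(f)\to\rho^*(f)$ in $L^1(\Pi)$. The almost sure limit is therefore $\rho^*(f)$.

The statement passes to $\rho_0\otimes\gamma$ by absolute continuity. Applying it to a countable convergence-determining family gives weak convergence. ∎

#### A.3.5 Proof of Theorem 4.5

For the RBF kernel, $h\sim\gamma$ is a stationary field, and its $C^3$ norm on a unit ball has all moments by Fernique's theorem. The $C^3$ norm of $\xi_\theta$ is at most $C(1+|\nabla V(\theta)|)$, and $\kappa=|\nabla V|^2+2d/\sigma$. Assumption 4.3 thus gives $\int L^p\,d\Pi<\infty$. By telescoping and Lemma A.2,
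$$\mathbb E(1-\chi_N)=\sum_{k<N}\mathbb E\big[\chi_k\,(1-\chi)\circ\Psi^k\big]\le N\int(1-\chi)\,d\Pi\le CN\eta^3.$$

Let $\Omega=\{\chi_N\ge1/2\}$. By Markov's inequality, its complement has probability at most $CN\eta^3$. For $k\le N$ we have $\mathbf 1_\Omega\le2\chi_k$, so
$$\mathbb E[\mathbf 1_\Omega F(\theta_k,h_k)]\le2\int F\,d\Pi\qquad\text{for all }F\ge0.$$
The scheme satisfies $h_N-h_0=N\eta\,g(\cdot\,;\hat\mu_N)$ exactly. Hence (10) holds with $\hat\mu_N$, $h_N$ and $N\eta$ in place of $\mu_T$, $h_T$ and $T$. Taking expectations on $\Omega$ proves the bound. The two consequences follow from Lemma A.3 and Markov's inequality. ∎

#### A.3.6 Proof of Theorem 5.1

**Upper bound.** We have $K_\varepsilon(x,x)^{1/2}=w(x)$, so (9) bounds the expected length by $CT$, uniformly in $\varepsilon$.

The distance $\mathbb W_1[\mu_T,\rho^*]$ is the supremum of $\mu_T(f)$ over the functions $f$ in Lemma A.4. Integrate that lemma against $\mu_T$, and use $\int\xi_y\,\mu_T(dy)=(h_T-h_0)/T$. Fubini's theorem applies because $\psi$ is integrable and $\xi_y(x)/w(x)$ is bounded for $y$ in a compact set. Cauchy–Schwarz on each cube gives
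$$\mathbb W_1[\mu_T,\rho^*]\le C\varepsilon\,\mu_T(1+|\cdot|)+\frac{C\,\Gamma_\varepsilon(0)}T\sum_{i\in\mathbb Z^d}(1+|i|)^{-2d}\Big\|\frac{h_T-h_0}w\Big\|_{L^2(Q_i)}.$$
By Theorem 4.2, $\theta_t\sim\rho^*$ and $h_t(x)/w(x)\sim\mathcal N(0,I_d)$ for all $t$ and $x$. Each norm in the sum therefore has mean at most $2\sqrt d$, and
$$\mathbb E\,\mathbb W_1[\mu_T,\rho^*]\le C\big(\varepsilon+\Gamma_\varepsilon(0)/T\big).$$
Finally, $\Gamma_\varepsilon(0)=\int_0^\infty e^{-s}(4\pi(s+\varepsilon^2))^{-d/2}ds$. This is at most $C\varepsilon^{2-d}$ for $d\ge3$, and at most $C\log(1/\varepsilon)$ for $d=2$ and $\varepsilon\le1/2$. Substituting $\varepsilon=T^{-1/(d-1)}$ proves (a).

**Lower bound.** A curve of length $\ell$ is covered by at most $1+\ell/r$ balls of radius $r$. Since $\rho^*$ is bounded, for $r\le1$ the $r$-neighborhood of the curve has $\rho^*$-mass at most $C_1(1+\ell)r^{d-1}$, where $C_1\ge1$.

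Choose $r$ to make this quantity $1/2$. Half of the mass of $\rho^*$ must then move at least $r$ to reach the curve, so $\mathbb W_1\ge r/2$. For a random curve, apply Jensen's inequality to the convex function $\ell\mapsto(1+\ell)^{-1/(d-1)}$. ∎

### A.4 Proof of Technical Lemmas

#### A.4.1 Proof of Lemma A.1

For this target and kernel, $\xi_y(x)=K(x,y)\big[\frac2\sigma x-(1+\frac2\sigma)y\big]$ with $0<K\le1$. Thus $\theta_{k+1}$ is a combination of earlier iterates with scalar coefficients. Put $s=\eta\Lambda\le1/2$. For any vector $v$, the numbers $x_k=v\cdot\theta_k$ satisfy
$$|x_{k+1}|\le(1+s)|x_k|+\frac sM\sum_{j=1}^M|x_{k-jc_\eta}|,\qquad k\ge n.$$
The weights sum to $1+2s$, so Cauchy–Schwarz gives
$$x_{k+1}^2\le(1+4s)x_k^2+\frac{2s}M\sum_{j=1}^Mx_{k-jc_\eta}^2.$$

Let $P_k=e^{k/n}\theta_k\theta_k^\top$, and write $\preceq$ for the positive semidefinite order. We have $e^{1/n}-1\le2/n$ and $(1+jc_\eta)/n\le2$. Since $v$ was arbitrary,
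$$P_{k+1}-P_k\preceq\Big(\frac2n+4es\Big)P_k+\frac{2e^2s}M\sum_{j=1}^MP_{k-jc_\eta}.$$
Sum over $n\le k<N$, and use $4e+2e^2<26$ and $sn=\Lambda Mc$. The result is
$$P_N\preceq S_N:=P_n+\frac Dn\Big(I+\sum_{k<N}P_k\Big).$$

Write $P_N=yy^\top$. The last inequality says that $y^\top S_N^{-1}y\le1$. Since $S_{N+1}=S_N+\frac Dn\,yy^\top$,
$$\det S_{N+1}=\Big(1+\frac Dn\,y^\top S_N^{-1}y\Big)\det S_N\le e^{D/n}\det S_N.$$
Iterating proves the lemma with $C_0=(n/D)^d\det S_n$. ∎

#### A.4.2 Proof of Lemma A.2

It suffices to treat $k=1$, since the general case follows by induction. Write
$$b=h+\tfrac\eta2\xi_\theta,\qquad\Phi_b(x)=x+\eta\,b\big(x+\tfrac\eta2b(x)\big),\qquad\theta'=\Phi_b(\theta).$$

**The two field updates.** By (6), the first update maps $e^{R_1}\Pi$ to $\Pi$, where
$$R_1=-\tfrac\eta2\mathcal Ah(\theta)-\tfrac{\eta^2}8\kappa(\theta)=-\tfrac\eta2\mathcal Ab(\theta)+\tfrac{\eta^2}8\kappa(\theta).$$
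Likewise, the last update, acting on $(\theta',b)$, maps $e^{R_3}\Pi$ to $\Pi$, where $R_3=-\frac\eta2\mathcal Ab(\theta')-\frac{\eta^2}8\kappa(\theta')$.

**The position update.** Fix $b$, and let $G_b$ be the set of $\theta$ with $\eta\sup_{B(\theta,1)}(|b|+\|Db\|)\le1/4$. The map $\Phi_b$ moves each point of $G_b$ by at most $1/4$. Two points of $G_b$ with the same image are therefore within distance $1/2$.

For $\theta\in G_b$ we also have $\|D\Phi_b-I\|\le1/2$ on the closed ball $B(\theta,1/2)$. Hence $\Phi_b$ is injective on $G_b$ and has positive Jacobian there. By change of variables, it maps $\mathbf 1_{G_b}e^{R_2}\rho^*$ to a measure dominated by $\rho^*$, where
$$R_2=\log\det D\Phi_b(\theta)-V(\theta')+V(\theta).$$
Composing the three updates gives
$$\int(F\circ\Psi)\,\mathbf 1_{\{\theta\in G_b\}}\,e^{R_1+R_2+R_3}\,d\Pi\le\int F\,d\Pi.\tag{11}$$

**Cancellation.** Suppose $\eta L\le1/4$, which implies $\theta\in G_b$. We expand with $b$ held fixed and evaluate all coefficients at $\theta$. Each $O(\cdot)$ hides a factor $CL^p$. First,
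$$\theta'=\theta+\eta b+\tfrac{\eta^2}2(Db)b+O(\eta^3),$$
$$D\Phi_b=I+\eta Db+\tfrac{\eta^2}2\big[(b\cdot\nabla)Db+(Db)^2\big]+O(\eta^3).$$
Using $\log\det(I+X)=\operatorname{tr}X-\frac12\operatorname{tr}X^2+O(\|X\|^3)$ and Taylor's formula for $V$, we obtain
$$\log\det D\Phi_b=\eta\operatorname{div}b+\tfrac{\eta^2}2\,b\cdot\nabla\operatorname{div}b+O(\eta^3),$$
$$V(\theta')-V(\theta)=\eta\,\nabla V\cdot b+\tfrac{\eta^2}2\,b\cdot\nabla(\nabla V\cdot b)+O(\eta^3).$$
Subtracting gives
$$R_2=\eta\,\mathcal Ab+\tfrac{\eta^2}2\,b\cdot\nabla\mathcal Ab+O(\eta^3)=\tfrac\eta2\big(\mathcal Ab(\theta)+\mathcal Ab(\theta')\big)+O(\eta^3).$$
Also $\kappa(\theta)-\kappa(\theta')=O(\eta)$. Hence $|R_1+R_2+R_3|\le C\eta^3L^p$, and the weight in (11) is at least $\chi$.

If $\eta L>1/4$, then $\chi=0$, provided we take $C\ge64$ and $p\ge3$. The weight in (11) is thus at least $\chi$ everywhere. ∎

#### A.4.3 Proof of Lemma A.3

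Fields in $\mathcal H$ are bounded and have bounded divergence, so $\mathcal A\mathcal H\subset L^1(\rho^*)$. By the Hahn–Banach theorem, it suffices to show that any $q\in L^\infty$ that annihilates $\mathcal A\mathcal H$ is constant.

Write $K(x,y)=k(x-y)$. Testing $q$ against the fields $K(\cdot,x)a$, for all $x,a\in\mathbb R^d$, gives
$$\nabla k*(q\rho^*)+k*(q\rho^*\nabla V)=0.$$
Both $q\rho^*$ and $q\rho^*\nabla V$ are integrable, and the Fourier transform of $k$ has no zeros. Hence $\nabla(q\rho^*)+q\rho^*\nabla V=0$ as a distribution.

This distribution has order at most one, so we may test it against $\phi/\rho^*$ for any smooth compactly supported field $\phi$. We obtain $\int q\operatorname{div}\phi\,dx=0$. Therefore $q$ is constant. ∎

#### A.4.4 Proof of Lemma A.4

**Solving the Stein equation.** We follow the diffusion approach of Gorham et al. (2019). Let $\mathcal P_t$ be the semigroup generated by $\Delta-\nabla V\cdot\nabla$. Under Assumption 5.1, Eberle (2016, Corollary 2) gives $C,\lambda>0$ such that
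$$\mathbb W_1[\delta_x\mathcal P_t,\delta_y\mathcal P_t]\le Ce^{-\lambda t}|x-y|\qquad\text{for all }x,y,t.$$
Since $\rho^*(f)=0$, we have $|f(x)|\le C(1+|x|)$ and $|\mathcal P_tf(x)|\le Ce^{-\lambda t}(1+|x|)$.

It follows that $\varphi=-\int_0^\infty\mathcal P_tf\,dt$ is $C$-Lipschitz and solves $\Delta\varphi=f+\nabla V\cdot\nabla\varphi$ weakly. Elliptic regularity gives $\varphi\in C^3$. The field $u=\nabla\varphi$ therefore satisfies $\mathcal Au=f$ and $|u|\le C$.

**Bounding $\psi$.** Put $v=u/w$ and $\psi=(1-\Delta)v$. Let $Q_i'$ be the cube of side $3$ concentric with $Q_i$. The interior $H^2$ estimate (Gilbarg and Trudinger, 2001, Theorem 8.8), applied to $\varphi$ minus its mean on $Q_i'$, gives
$$\|\nabla^2\varphi\|_{L^2(Q_i)}\le C\big(\|\Delta\varphi\|_{L^2(Q_i')}+\|\nabla\varphi\|_{L^2(Q_i')}\big)\le C(1+|i|).$$
Differentiating the equation for $\varphi$ gives $\Delta u=\nabla f+(\nabla^2V)u+(\nabla^2\varphi)\nabla V$. The first two derivatives of $1/w$ are bounded by $C/w$. Hence
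$$|\psi(x)|\le\frac{C}{w(x)}\Big(1+(1+|x|)\,|\nabla^2\varphi(x)|\Big),$$
and so $\|\psi\|_{L^2(Q_i)}\le C(1+|i|)^2/w(i)\le C(1+|i|)^{-2d}$. In particular, $\psi$ is integrable, and so is $v$.

**Smoothing.** The Fourier transform of $\Gamma_\varepsilon$ is $e^{-\varepsilon^2|\omega|^2}/(1+|\omega|^2)$, so $\Gamma_\varepsilon*\psi=p_{\varepsilon^2}*v$. Define
$$u_\varepsilon(y)=w(y)\,(p_{\varepsilon^2}*v)(y)=\Gamma_\varepsilon(0)\int K_\varepsilon(y,x)\frac{\psi(x)}{w(x)}\,dx.$$
Applying $\mathcal A$ under the integral shows that the function subtracted from $f$ in the lemma is $\mathcal Au_\varepsilon$.

Let $U=V-\log w$. Every $C^1$ field $\phi$ satisfies $\mathcal A(w\phi)=w(\operatorname{div}\phi-\nabla U\cdot\phi)$. In particular, $\operatorname{div}v=(f+\nabla U\cdot u)/w$. With $Y\sim\mathcal N(y,2\varepsilon^2I_d)$, we obtain
$$\mathcal Au_\varepsilon(y)=\mathbb E\Big[\frac{w(y)}{w(Y)}\Big(f(Y)+\big(\nabla U(Y)-\nabla U(y)\big)\cdot u(Y)\Big)\Big].$$

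The functions $f$ and $\nabla U$ are Lipschitz, and $u$ is bounded. The expression in the large parentheses therefore differs from $f(y)$ by at most $C|Y-y|$. Also $|\nabla\log w|\le d+1$, so $|w(y)/w(Y)-1|\le e^{(d+1)|Y-y|}-1$. Taking the Gaussian expectation gives
$$|\mathcal Au_\varepsilon(y)-f(y)|\le C\varepsilon\,(1+|f(y)|)\le C\varepsilon\,(1+|y|).\qquad∎$$
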